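# The sign of the non-universal correction to the level curvature distribution above four dimensions.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the correction to the level curvature distribution changes sign above four dimensions, as the factor $4/d-1$ of Yurkevich and Kravtsov suggests. For a T-invariant sample closed into a ring by a random scatterer from the circular orthogonal ensemble, we represent the distribution exactly. In any dimension and at any disorder, the Thouless conductance of this ring lies between $G$ and $G+1/2$, where $G$ is the Landauer conductance, and a negative correction to the shape is at most of order $1/G$. For a lattice of chaotic grains with many channels and weak long-range scattering, we calculate the correction with an error bound valid for all volumes. It reproduces the sigma-model result for $d<4$. For a constant vector potential it stays positive in every dimension, while for a local perturbation it becomes positive for $d\ge6$.

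---

Edwards and Thouless [1] proposed to tell a metal from an insulator by the response of the levels $E_n$ to a phase $\varphi$ in the boundary conditions. The response is measured by the curvature $K_n=\Delta^{-1}\partial_\varphi^2E_n|_{\varphi=0}$, where $\Delta$ is the mean level spacing. In the orthogonal ensemble of random matrix theory (RMT) it has the distribution

$$P_{WD}(k)=\frac1{2(1+k^2)^{3/2}},\qquad k=\frac K{\langle|K|\rangle}.\tag1$$

This law was conjectured in Ref. [2] and derived in Refs. [3,4]. In a metal $\langle|K|\rangle\approx2g$, where $g=D/(L^2\Delta)$ and $D$ is the diffusion coefficient [4]. The corresponding relation $\pi\langle|K|\rangle\approx G$ to the Landauer conductance was tested numerically in Ref. [5].

Yurkevich and Kravtsov [6], using the sigma-model expansion of Ref. [7], found the leading change of shape for a $d$-dimensional sample:

$$\delta P(k)=c\,\Phi(k),\qquad\Phi(k)=\frac{2-11k^2+2k^4}{2(1+k^2)^{7/2}},\tag2$$

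$$c=\frac1{(\pi g)^2}\sum_{{\bf q}\in2\pi\mathbb Z^d\setminus0}\frac1{|{\bf q}|^4}\times\begin{cases}4/d-1,&\text{case I},\\-1,&\text{case II}.\end{cases}\tag3$$

Case I is a constant vector potential, and case II is a local T-breaking perturbation. The difference in sign below four dimensions was confirmed numerically in Ref. [8].

The factor $4/d-1$ vanishes just where the sum starts to diverge. Ref. [6] took this as a hint that dirty metals with $d>4$ are qualitatively different. With a short-distance cut-off $r_0$, Eq. (3) gives there a negative correction of order $(L/r_0)^{d-4}/g^2$, which could reach unity near the Anderson transition while the renormalized conductance is still large. To our knowledge, it has not been asked whether this change of sign takes place.

In this Letter we answer the question in two settings, without the sigma-model. The first allows arbitrary disorder and gives exact inequalities. The second is a lattice, on which the cut-off is treated exactly. We state the results and their consequences first.

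Let a sample be described by an $N\times N$ unitary scattering matrix $S(E,\varphi)$, fixed or random. We assume that it is analytic in $E$ and $\varphi$, that $S(E,\varphi)^{\sf T}=S(E,-\varphi)$, and that $-iS^\dagger\partial_ES$ is positive definite. The sample is closed by an independent matrix $U$ from the circular orthogonal ensemble (COE), so that the levels solve [9]

$$\det[1-US(E,\varphi)]=0.\tag4$$

We put $\Delta^{-1}=\langle\sum_n\delta(E-E_n)\rangle$, assumed finite, and $P(K)=\Delta\langle\sum_n\delta(E-E_n)\delta(K-K_n)\rangle$.

**Theorem 1.** *Let $\zeta\in\mathbb R^N$ be a standard Gaussian vector and let $\kappa$ have the density (1), both independent of each other and of $S$. At $\varphi=0$, using a symmetric unitary square root, define*

$$\chi=S^{-1/2}\zeta,\qquad\tau=-i\chi^{\sf T}(\partial_ES)\chi,\qquad Z=-\chi^{\sf T}(\partial^2_\varphi S)\chi,\qquad\hat\tau=\tau/\langle\tau\rangle.$$

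*Then $\Delta=2\pi/\langle\tau\rangle$, and for every $f\ge0$*

$$\int f(K)P(K)\,dK=\left\langle\hat\tau\,f\!\left(\frac{{\rm Im}Z+\kappa\,{\rm Re}Z}{2\pi\hat\tau}\right)\right\rangle.\tag5$$

We call the perturbation a *twist* if $S(E,\varphi)=e^{i\varphi P_R}S(E,0)e^{-i\varphi P_R}$, where $P_R$ projects onto the channels of the right contact. Let $t$ be the transmission block of $S$, and let $G=\langle{\rm tr}\,t^\dagger t\rangle>0$.

**Theorem 2.** *For a twist in the setting (4),*

$$G\le\pi\langle|K|\rangle\le\sqrt{G(G+1)},\tag6$$

$$\langle|k-x|\rangle^2\ge x^2+\frac G{G+1}\quad(x\in\mathbb R),\qquad\liminf_{|k|\to\infty}|k|^3P(k)\ge\frac G{2(G+1)}.\tag7$$

*Moreover, $K$ can be coupled to $\kappa$ and to a variable $\sigma\ge0$ of mean one, independent of $\kappa$, so that*

$$\langle|\pi K/G-\sigma\kappa|\rangle\le G^{-1/2}.\tag8$$

This covers the Anderson model $H$ in a box of any dimension, at any disorder. Let $\mathcal K(E)$ be the restriction of $(E-H)^{-1}$ to two opposite faces, and take $S=(1-i\mathcal K)/(1+i\mathcal K)$ and $U=(iX-1)/(iX+1)$. Then Eq. (4) gives the spectrum of $H+e^{-i\varphi P_R}Xe^{i\varphi P_R}$. The faces are thus joined by a real symmetric matrix $X$ from the Lorentzian ensemble [10], with the phase $\varphi$ on every hop between them.

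For the density $P_{WD}+c\Phi$ one has $\langle|k-x|\rangle=(1+x^2)^{1/2}+cx^2(1+x^2)^{-3/2}$ and $|k|^3P\to\frac12+c$. Equation (7) therefore limits a negative $c$ to order $1/G$, whether $c$ is read off at a fixed $x\neq0$ or from the tail. The tail gives $c\ge-1/[2(G+1)]$, and we shall see that a tunnel barrier attains this bound at large $G$. A negative correction of order $(L/r_0)^{d-4}/G^2$ is thus impossible in such a ring when $1\ll G\ll(L/r_0)^{d-4}$.

By Eq. (8), a deviation from RMT that survives at large $G$ can only be a random change of scale. A mixture $\sigma\kappa$ with non-constant $\sigma$ has a higher peak and a heavier tail than (1), as for $c>0$.

To see what replaces Eq. (3), we take a network on the torus $\mathbb Z_L^d$, with $L\ge3$ and $V=L^d$ sites. Neighbouring sites are joined by $M/2d$ links, where $M$ is a multiple of $4d$. Each link carries two opposite channels, so $M$ channels leave each site and there are $N=MV$ in all. The permutation matrix $\Sigma$ reverses the channels.

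The links are oriented, and the diagonal matrix $J$ equals $+1$ on channels along the orientation and $-1$ on the others. In case I all links are oriented along the positive axes. In case II, half of the links between any two neighbours have each orientation. The levels solve $\det(1-e^{iE}\mathcal U)=0$, where

$$\mathcal U=u\,\frac{U+z}{1+zU}\,u^{\sf T}\,\Sigma\,e^{i\varphi J},\qquad z=(1+\eta)^{-1/2}.\tag9$$

Here $u=\bigoplus_xu_x$, the $u_x$ are independent Haar unitary matrices acting on the channels leaving $x$, and $U$ is an independent $N\times N$ COE matrix. At $\eta=0$ this is a lattice of chaotic grains with scattering matrices $u_xu_x^{\sf T}$. A small $\eta>0$ adds long-range scattering, at a rate close to $\eta$ and with no magnetic phase. It serves as an infrared regulator.

For $q\in(2\pi/L)\mathbb Z_L^d$ put

$$\gamma_q=\frac1d\sum_j(1-\cos q_j),\qquad\Pi_q=\frac1{\gamma_q+\eta},\qquad\mu_q=\begin{cases}d^{-1}\sum_j\sin q_j,&\text{case I},\\0,&\text{case II}.\end{cases}$$

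We use the norm $\|f\|=\int(1+|k|)|f(k)|\,dk$.

**Theorem 3.** *There is $C=C(d)$ such that in the model (9), for all $L\ge3$, $0<\eta\le1$ and $M\ge C\eta^{-C}$,*

$$\|P-P_{WD}-c\,\Phi\|\le\frac{C\eta^{-C}}{NM^{3/2}},\qquad c=\frac4{N^2}\sum_{q\ne0}\left[(2\gamma_q-1)\Pi_q^2+2\mu_q^2\Pi_q^3\right].\tag{10}$$

**Corollary.** *Let $L\to\infty$ and $\eta L^2\to0$ in the coefficient (10).*

*(a) For $d\le3$, $c$ is asymptotic to Eq. (3), with $D=1/2d$ and $\Delta=2\pi/N$.*

*(b) For $d=4$, $MNc$ has a finite positive limit in case I and tends to $-\infty$ in case II.*

*(c) For $d\ge5$, with $I_p$ the average of $\gamma_q^{-p}$ over the Brillouin zone,*

$$\frac{MN}4\,c\to\begin{cases}I_1,&\text{case I},\\2I_1-I_2,&\text{case II}.\end{cases}\tag{11}$$

*The second limit is positive for $d\ge6$. In (c) it suffices that $L\to\infty$ and $\eta\to0$, in any order.*

In these limits the error in Eq. (10) is negligible when $M\gg\eta^{-2C}$. For $d\ge5$ one may fix a small $\eta$ and a large $M$ and then let the volume go to infinity. In this model, therefore, the correction for a constant vector potential never changes sign, and the one for the local perturbation does.

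We turn to the proofs, beginning with Theorem 1. Let $e^{i\alpha_j(E,\varphi)}$ be the eigenvalues of $US$. At $\varphi=0$ they are almost surely simple, apart from isolated energies. The matrix $e^{i\beta}U$ has the same law as $U$, and its levels solve $\alpha_j=-\beta$ modulo $2\pi$. Averaging over $\beta$ and changing variables from $\beta$ to $E$ gives

$$\Big\langle\sum_n\delta(E-E_n)f(\partial_\varphi^2E_n)\Big\rangle=\frac1{2\pi}\Big\langle\sum_{j=1}^N\partial_E\alpha_j\,f\Big(-\frac{\partial^2_\varphi\alpha_j}{\partial_E\alpha_j}\Big)\Big\rangle.\tag{12}$$

We have used $\partial_\varphi\alpha_j=0$ and $\partial_E\alpha_j>0$, which are verified next.

Fix $S$ and $E$, and put $s=S(E,0)^{1/2}$. We replace $U$ by $sUs$, which is again a COE matrix, and $S$ by $s^{-1}Ss^{-1}=e^{ih}$. By the symmetry of $S$,

$$h=\delta E\,h_0+i\varphi h_1+\tfrac12\varphi^2h_2+\dots,$$

where $h_0>0$ and $h_2$ are real symmetric and $h_1$ is real antisymmetric. In this notation $\tau=\zeta^{\sf T}h_0\zeta$ and $Z=|h_1\zeta|^2-i\zeta^{\sf T}h_2\zeta$. The eigenvectors $o_j$ of a COE matrix are real, so perturbation theory gives $\partial_\varphi\alpha_j=0$ and

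$$\partial_E\alpha_j=o_j^{\sf T}h_0o_j,\qquad\partial_\varphi^2\alpha_j=o_j^{\sf T}h_2o_j+(h_1o_j)^{\sf T}Y(h_1o_j),\qquad Y=\sum_{l\ne j}\cot\frac{\alpha_j-\alpha_l}2\,o_lo_l^{\sf T}.$$

Choose $j$ uniformly. The eigenvectors form a Haar orthogonal matrix, independent of the phases, whose density is proportional to $\prod_{l<m}|e^{i\alpha_l}-e^{i\alpha_m}|$. Passing to the cotangents, we find that, given $o_j$, the matrix $Y$ on $o_j^\perp$ has density proportional to $\det(1+Y^2)^{-p}$ with $p=(N+1)/2$.

Deleting a row and a column lowers $p$ by $1/2$. This is Hua's integration [11]. Indeed, let $Y'$ be the remaining block and $(y,b)$ the deleted row. Then

$$\det(Y+i)=\det(Y'+i)\,[y+i-b^{\sf T}(Y'+i)^{-1}b].$$

Integration over $y$ gives a power of $1+b^{\sf T}(1+Y'^2)^{-1}b$, and integration over $b$ then gives a constant times $\det(1+Y'^2)^{1/2}$. After $N-2$ steps $p=3/2$, so a diagonal element of $Y$ has exactly the law (1).

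Since $h_1o_j\perp o_j$, the term with $Y$ equals $|h_1o_j|^2\kappa$, with $\kappa$ independent of $o_j$. The summand of Eq. (12), averaged over $\kappa$, is homogeneous of degree two in $o_j$. Hence $N$ times its spherical average is its Gaussian average. As $\kappa$ is symmetric, this proves Theorem 1.

Gauge invariance enters Theorem 2 through one fact: for a twist, $-\partial_\varphi^2S$ is the off-diagonal part of $S$. Write $Z=\zeta^{\sf T}B\zeta$ and $G_0={\rm tr}\,t^\dagger t$. Then ${\rm tr}B={\rm tr}BB^\dagger=2G_0$, so at fixed $S$

$$\langle Z\rangle_\zeta=2G_0,\qquad\langle|Z-2G_0|^2\rangle_\zeta=4G_0.\tag{13}$$

The law (1) satisfies $\langle|a+b\kappa|\rangle=\sqrt{a^2+b^2}$. Therefore Eq. (5) gives, for real $y$,

$$2\pi\langle|K-y|\rangle=\langle|Z-2\pi iy\hat\tau|\rangle\ge|2G-2\pi iy|.$$

At $y=0$, Eq. (13) and concavity also give $\langle|Z|\rangle\le2\langle\sqrt{G_0(G_0+1)}\rangle\le2\sqrt{G(G+1)}$. This proves Eq. (6) and the first inequality (7).

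Under the weight $\hat\tau$, the variable $\sigma={\rm Re}Z/(2G\hat\tau)$ has mean one. The mean of $|\pi K/G-\sigma\kappa|$ is $\langle|{\rm Im}Z|\rangle/2G$, so Eq. (8) follows from Eq. (13). By Fatou's lemma the tail amplitude of $\pi K/G$ is at least $\langle\hat\tau\sigma^2\rangle/2\ge1/2$. Together with Eq. (6) this is the second inequality (7), and Theorem 2 is proved.

For a tunnel barrier take $S=e^{iE}S_0(\varphi)$, with $N/2$ transmission eigenvalues equal to $2G/N$. Then $\sigma=1$, and as $N\to\infty$, ${\rm Im}Z$ becomes a centred Gaussian of variance $4G$. Hence $\pi\langle|K|\rangle\to G+\frac12+O(1/G)$, and the tail amplitude of $k$ tends to $\frac12-\frac1{2G}+O(G^{-2})$, as announced.

The proof of Theorem 3 takes four steps. Constants may depend on $d$, and $O_*$ allows in addition a factor $\eta^{-C}$. We put $\varepsilon=N^{-1}M^{-3/2}$.

The first step is to apply Theorem 1. The level equation of the model (9) is Eq. (4) with

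$$S=(\mathcal V-z)(1-z\mathcal V)^{-1},\qquad\mathcal V=e^{iE}u^{\sf T}\Sigma e^{i\varphi J}u.$$

The phase $e^{iE}$ can be absorbed in $u$, so we work at $E=0$. Define

$$W=uu^{\sf T}\Sigma,\qquad\Gamma=\sum_{a\ge1}z^aW^a,\qquad\rho=1+\Gamma+\Gamma^\dagger=\eta\,\Gamma\Gamma^\dagger,\qquad A=J\Gamma J,$$

and $\psi=\sqrt{1-z^2}\,(1+\Gamma)u\chi$. Since $S(0,0)\chi=\bar\chi$, the resolvent identity gives

$$\chi^{\sf T}S(E,\varphi)\chi=|\chi|^2+\psi^\dagger\Omega(1-\Gamma\Omega)^{-1}\psi,\qquad\Omega=e^{iE+i\varphi J}-1.$$

Differentiating and using $J^2=1$, we obtain

$$\tau=|\psi|^2,\qquad Z=\tau+2\xi,\qquad\xi=\psi^\dagger A\psi.\tag{14}$$

The relation $S\chi=\bar\chi$ also implies $\bar\psi=\Sigma\psi$. Thus $\psi$ is real in the basis of standing waves on the links. Given $W$, it is Gaussian with covariance $\rho$, and $\langle\tau\rangle=N$.

Transposition in the standing-wave basis is $\tilde F=\Sigma F^{\sf T}\Sigma$, and we have $\tilde W=W$ and $\tilde J=-J$. The substitution $u\to\bar u$ shows that $(\tau,\xi)$ and $(\tau,\bar\xi)$ have the same law, so all their moments are real.

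The second step is to estimate traces of words in $W^{\pm1}$. We use the standard combination of loop equations and concentration [12], keeping the bounds independent of $V$.

Let $Q_x^+$ and $Q_x^-=\tilde Q_x^+$ project onto the channels leaving and entering $x$. Then $Q_x^\epsilon W^\epsilon=W^\epsilon Q_x^{-\epsilon}$ for $\epsilon=\pm1$, and ${\rm tr}JQ_x^\pm=0$. We write ${\rm tr}_xF={\rm tr}Q_x^+F$.

A *word* of length $\ell$ is a product $w=W^{\epsilon_1}B_1\cdots W^{\epsilon_\ell}B_\ell$, where the $B_j$ are fixed matrices, diagonal in the channels, whose operator norms have product at most one. A junction $W^\epsilon BW^{\epsilon'}$ is *reduced* if $\epsilon'=\epsilon$, or if ${\rm tr}BQ_y^{-\epsilon}=0$ for all $y$. A word is reduced if its inner junctions are. It is *cyclically reduced* if the closing junction $W^{\epsilon_\ell}B_\ell W^{\epsilon_1}$ is reduced as well.

Any other junction splits into a reduced one and a term with two letters fewer:

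$$W^\epsilon BW^{-\epsilon}=W^\epsilon\Big(B-\sum_y\beta_yQ_y^{-\epsilon}\Big)W^{-\epsilon}+\sum_y\beta_yQ_y^\epsilon,\qquad\beta_y=\frac{{\rm tr}BQ_y^{-\epsilon}}M.\tag{15}$$

The norm is at most doubled in the first term and is not increased in the second.

By Haar invariance, a polynomial in the entries of $W^{\pm1}$ has zero mean derivative along $\partial_hW=hW+W\tilde h$, for any fixed $h=Q_x^+hQ_x^+$. Let $\epsilon_1=+1$, and write $w=F_jW^{\epsilon_j}F_j'$ to single out the $j$th letter. We apply the invariance to $w_{ab}\Theta$, where $\Theta$ is such a polynomial and $h$ is the matrix unit $e_{ab}$, and sum over the channels $a,b$ leaving $x$. This gives

$$M\langle\Theta\,{\rm tr}_xw\rangle=\langle\Theta(\mathcal X_x+\mathcal Y_x)\rangle-\big\langle\partial_h\Theta\big|_{h=Q_x^+wQ_x^+}\big\rangle,\tag{16}$$

$$\mathcal X_x=\sum_{\epsilon_j=-1}{\rm tr}_x(F_jW^{-1})\,{\rm tr}_xF_j'-\sum_{\epsilon_j=1,\ j>1}{\rm tr}_xF_j\,{\rm tr}_x(WF_j'),$$

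$$\mathcal Y_x=\sum_{\epsilon_j=-1}{\rm tr}_x(F_jQ_x^-\tilde F_j'W^{-1})-\sum_{\epsilon_j=1}{\rm tr}_x(F_jWQ_x^-\tilde F_j').$$

We also use the concentration theorem of Ref. [13]. A $\lambda$-Lipschitz function of any number of independent $M\times M$ Haar unitary matrices, in the total Hilbert–Schmidt metric, differs from its mean by at most $C_p\lambda/\sqrt M$ in $L^p$. For every word, the fluctuations of ${\rm tr}Q_x^\pm w$ are therefore $O(\ell)$, and those of ${\rm tr}\,w$ are $O(\ell\sqrt V)$.

**Lemma.** *For a reduced word of length $\ell\ge1$, the $L^p$ norm of ${\rm tr}Q_x^\pm w$ is at most $C_p\ell^C$.*

Only the mean needs to be bounded. Let $a_\ell$ be the supremum of $|\langle{\rm tr}Q_x^{\epsilon_1}w\rangle|$ over cyclically reduced words of length between $1$ and $\ell$, with $a_0=0$. Complex conjugation in the standing-wave basis lets us assume $\epsilon_1=+1$.

For a reduced word, we absorb $Q_x^\pm$ in the closing junction and apply Eq. (15) there until it is reduced. No term without letters survives, because the innermost junction is reduced. There are at most $\ell$ terms, and their closing junctions are supported within distance $\ell$ of $x$. Hence $|\langle{\rm tr}Q_x^\pm w\rangle|\le C\ell^{d+1}a_\ell$.

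Now take $\Theta=1$ and a cyclically reduced word in Eq. (16). The term of $\mathcal X_x$ with $j=\ell$, $\epsilon_\ell=-1$ vanishes, since ${\rm tr}_xB_\ell=0$. Every other term contains two shorter, non-empty, reduced words. Also $|\mathcal Y_x|\le\ell M$. Thus

$$a_\ell\le\ell+C\ell^{2d+3}(1+a_{\ell-1})^2/M.$$

By induction $a_\ell\le2\ell$ as long as $C'\ell^{2d+4}\le M$. For larger $\ell$ the trivial bound $a_\ell\le M$ suffices. The lemma is proved.

Suppose that a word has only one unreduced inner junction. Applying Eq. (15) from there outwards, we obtain a *ladder rule*: up to $O(\ell^C)$, the mean $\langle{\rm tr}_xw\rangle$ is found by always keeping the last term of Eq. (15), and it is zero unless all the letters cancel.

The rungs of the ladders below are the $V\times V$ matrices $\mathsf P_{yx}={\rm tr}(Q_y^-Q_x^+)/M$ and $\mathsf J_{yx}={\rm tr}(Q_y^-JQ_x^+)/M$. In the Fourier basis $\mathsf P=1-\gamma_q$ and $\mathsf J^2=-\mu_q^2$. A word of length $\ell$ comes with a weight $z^\ell$, so powers of $\ell$ in the errors sum to $O_*(1)$.

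The third step is to calculate the cumulants of $\xi$, $\bar\xi$ and $\tau$. Given $W$, the joint cumulant of $r$ symmetric forms $\psi^\dagger A_i\psi$ is $2^{r-1}$ times the sum of ${\rm tr}\prod_i(A_i\rho)$ over the cyclic orders. In particular, with variances taken without complex conjugation,

$$v:={\rm Var}\,\xi=2\langle{\rm tr}(A\rho)^2\rangle+{\rm Var}({\rm tr}A\rho).\tag{17}$$

The first trace is a sum over the cyclically reduced words $W^aJW^bJW^{a'}JW^{b'}J$, with $a,a'\ge1$ and $b,b'\in\mathbb Z$. We use Eq. (16) with $\Theta=1$. By the lemma, $\langle\mathcal X_x\rangle=O(\ell^C)$. The same holds for the terms of $\mathcal Y_x$ with $\epsilon_j=1$, which are reduced words.

A term of $\mathcal Y_x$ with $\epsilon_j=-1$ has a ladder only if $j=\ell/2+1$ and $\epsilon_{i+\ell/2}=-\epsilon_i$ for all $i$. The number of sign changes around the word is then twice an odd number, so exactly one of $b,b'$ is negative. The two choices contribute equally, and we take $b'=-r$, where $r=a+b+a'$.

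The surviving term is $-{\rm tr}_x(W^aJW^bJW^{a'}Q_x^-W^{-r})$. Its ladder, divided by $M$ and summed over $x$, is $-{\rm tr}\,\mathsf P^{r-1}$ for $b=0$ and $-{\rm tr}\,\mathsf P^{r-3}\mathsf J^2$ for $b\ge1$. Since $\sum_{a\ge1}z^{2a}(1-\gamma_q)^{a-1}=\Pi_q$, we get

$$\langle{\rm tr}(A\rho)^2\rangle=2\sum_q\left[(\gamma_q-1)\Pi_q^2+\mu_q^2\Pi_q^3\right]+O_*(V/M).\tag{18}$$

For the second term of Eq. (17), let $w$ and $w'$ be words of the form $W^aJW^bJ$ with $a\ge1$, of total length $\ell$. We take $\Theta={\rm tr}\,w'-\langle{\rm tr}\,w'\rangle$. A trace ${\rm tr}_y$ depends only on the matrices $u_x$ within distance $\ell+1$ of $y$. Hence only $O(\ell^d)$ of the terms ${\rm tr}_yw'$ are correlated with $\mathcal X_x+\mathcal Y_x$. The lemma and concentration then give $\langle\Theta(\mathcal X_x+\mathcal Y_x)\rangle=O(\ell^C)$.

Let $T_j$ be the rest of $w'$, read cyclically after its $j$th letter. Then

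$$-\partial_h\Theta=\sum_{\epsilon'_j=-1}{\rm tr}\,h(T_j+\tilde T_j)W^{-1}-\sum_{\epsilon'_j=1}{\rm tr}\,hW(T_j+\tilde T_j),$$

and at $h=Q_x^+wQ_x^+$ the ladder rule applies. A ladder in the second sum ends with the factor ${\rm tr}_xJ=0$. In the first sum, complete cancellation requires $w=W^aJW^{-b}J$ and $w'=W^bJW^{-a}J$ with $a,b\ge1$. It then occurs in exactly two terms. These are the two orientations of the spoke diagram of second-order freeness [14], and each contributes ${\rm tr}\,\mathsf P^{a+b-2}$ to the covariance.

Thus ${\rm Var}({\rm tr}A\rho)=2\sum_q\Pi_q^2+O_*(V/M)$. Together with Eq. (18) this gives

$$v=2\sum_q\left[(2\gamma_q-1)\Pi_q^2+2\mu_q^2\Pi_q^3\right]+O_*(V/M).\tag{19}$$

The sum includes $q=0$, which contributes $-2/\eta^2$ to $v$.

The other cumulants are needed only to leading order. By the lemma, mean traces equal $N\phi(\cdot)+O_*(V)$, where $\phi$ is the state in which $W$ and $JWJ$ are free Haar unitaries [15]. All positive powers of $A$ have zero expectation in $\phi$. By freeness, so does every product of $A$ and $\rho$ that contains $A$. Writing $\rho=1+(\rho-1)$, we also find

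$$\phi(A\rho A^\dagger\rho)=\phi(\Gamma\Gamma^\dagger)=\eta^{-1},\qquad\phi(A\rho A\rho A^\dagger\rho)=\phi(\Gamma^2\Gamma^\dagger)=\eta^{-2}.$$

In particular $\theta=\langle\xi\rangle/N=O_*(1/M)$, and $|\theta|\le1/4$ by the assumption on $M$. Put $\xi_0=(\xi-\theta\tau)/(1+2\theta)$ and $\tau_0=\tau-N$. Both are centred and are $O_*(\sqrt N)$ in every $L^p$. The conditional cumulants are $O_*(N)$ and fluctuate by $O_*(\sqrt V)$. The law of total cumulance therefore gives

$$\begin{gathered}\langle\xi_0^2\rangle=v+O_*(V/M),\qquad\langle\xi_0\tau_0\rangle=O_*(V),\qquad\langle|\xi_0|^2\rangle=2N/\eta+O_*(V),\\\langle\xi_0^2\bar\xi_0\rangle=8N/\eta^2+O_*(V^{3/2}),\qquad\langle\xi_0^3\rangle,\ \langle\xi_0^2\tau_0\rangle=O_*(V^{3/2}),\end{gathered}\tag{20}$$

and all fourth cumulants are $O_*(N+V^2)$.

The last step is to expand Eq. (5). We have $Z/\tau=(1+2\theta)(1+2\delta)$ with $\delta=\xi_0/\tau$. Let $m_{ab}=\langle\hat\tau\delta^a\bar\delta^b\rangle$, so that $m_{10}=0$.

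Since $\tau\ge|\zeta|^2(1-z)/(1+z)$, the required moments of $N/\tau$ are $O_*(1)$. We may thus expand $m_{ab}$ to total degree four in $\xi_0,\bar\xi_0,\tau_0$, with remainder $O_*(N^{-5/2})$. Note that $N^{-5/2}$, $V^{3/2}/N^3$ and $V/(MN^2)$ are all at most $\varepsilon$. Equation (20) then gives, up to $O_*(\varepsilon)$,

$$m_{20}=\frac v{N^2},\qquad m_{21}=m_{22}=\frac8{(\eta N)^2},\qquad m_{30}=m_{31}=m_{40}=0.\tag{21}$$

It also gives $m_{11}=2/(\eta N)+O_*(V/N^2+N^{-3/2})$.

Given $\delta$, the variable $2\pi K/[N(1+2\theta)]$ has the density

$$P_{WD}(k)\,\frac{(1+\delta+\bar\delta)^2}{|1+y\delta|^3},\qquad y=\frac2{1-ik}.$$

Its Taylor polynomial of degree four in $\delta,\bar\delta$ has error at most $C|\delta|^5$ in our norm. For $|\delta|\le1/4$ this follows from $|y|\le2$. Otherwise it follows because the density has norm $1+|1+2\delta|$.

Let $P'$ and $P''$ be the derivatives of $\lambda^{-1}P_{WD}(k/\lambda)$ with respect to $\lambda$ at $\lambda=1$. With $\nu=y+\bar y=y\bar y=4/(1+k^2)$,

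$$P'=(2-\tfrac34\nu)P_{WD},\qquad P''=(2-\tfrac{15}4\nu+\tfrac{15}{16}\nu^2)P_{WD}=\Phi.$$

We multiply out the binomial series and combine conjugate terms. Up to $O_*(\varepsilon)$, the averaged density is

$$P_{WD}+m_{11}P'+m_{20}(2P''-P')+(m_{21}-\tfrac14m_{22})(P''-P')=:P_{WD}+c_1P'+c_2P''.$$

Its mean modulus is $1+c_1$, and $c_1^2=4/(\eta N)^2+O_*(\varepsilon)$. Rescaling to unit mean modulus removes the term $c_1P'$ and subtracts $c_1^2/2$ from $c_2$. The error of this rescaling is $O(|c_1|^3+|c_1c_2|)=O_*(\varepsilon)$. By Eq. (21), the coefficient of $\Phi$ is

$$c_2-\tfrac12c_1^2=\frac{2v+4/\eta^2}{N^2}+O_*(\varepsilon).$$

The term $4/\eta^2$ cancels the zero mode in Eq. (19). This proves Theorem 3.

It remains to evaluate the sum (10). Its summand $f_q$ obeys $|f_q|\le C|q|^{-4}$, and it differs from its value at $\eta=0$ by at most $C\eta|q|^{-6}$. Part (a) of the corollary follows by dominated convergence, from $\gamma_q\sim|q|^2/2d$ and cubic symmetry.

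In case I there are two exact ways to rewrite the summand. First, put $\omega_j=1-\cos q_j$. At $\eta=0$, averaging over the reflections $q_j\to-q_j$ turns $f_q$ into

$$\Big(\frac4d-1\Big)\frac1{\gamma_q^2}+\frac2{d^2\gamma_q^3}\sum_{i\ne j}\omega_i\omega_j.\tag{22}$$

The first term is that of Eq. (3). The second is positive, is due to the lattice, and is integrable for $d>2$. This proves part (b) in case I. In case II the summand at $\eta=0$ is $2/\gamma_q-1/\gamma_q^2$, whose average diverges to $-\infty$ for $d=4$.

Second, for any $\eta>0$,

$$f_q=\Big(\sum_j\frac\partial{\partial q_j}\Big)^2\Pi_q+\gamma_q\Pi_q^2.\tag{23}$$

The derivative integrates to zero over the Brillouin zone. For $d\ge5$ the bound $|q|^{-4}$ is integrable, so the limits in $L$ and $\eta$ commute, and Eq. (11) follows.

Finally, $\sum_{i\ne j}\omega_i\omega_j<d(d-1)\gamma_q^2$ almost everywhere. The integral of Eq. (22) equals $I_1$, so $(d-4)I_2<(d-2)I_1$. Hence $I_2<2I_1$ for $d\ge6$, which completes the proof of the corollary.

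We close with the meaning of the coincidence noticed in Ref. [6]. A constant vector potential only shifts the momenta $q$. By Eq. (23), the most singular part of the correction is the response of the weak-localization sum $\sum_{q\ne0}\Pi_q$ to this shift. A total derivative cannot produce the logarithmic divergence of $\sum|q|^{-4}$, so its angular average must vanish at $d=4$. Above four dimensions it gives no bulk contribution on the lattice. The negative value of Eq. (3) is then a surface term of the momentum cut-off.

These results have limits. Theorem 2 needs the random closure (4), and Theorem 3 needs $\eta>0$, so neither treats the Anderson model with strictly periodic boundary conditions. The constants (11) belong to the particular lattice. Nor do we exclude the breakdown of RMT at large conductance proposed in Ref. [6]. Theorem 2 only restricts the form it can take in the curvature distribution.

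To summarize, for a twist in a ring closed by a COE scatterer, gauge invariance fixes the sign of the deviation from the Thouless relation and limits a negative correction to the shape to order $1/G$, at any disorder. In the many-channel lattice model (9), the formula of Yurkevich and Kravtsov holds below four dimensions, and the correction for a constant vector potential remains positive at and above four.

**References**

[1] J. T. Edwards and D. J. Thouless, J. Phys. C **5**, 807 (1972).

[2] J. Zakrzewski and D. Delande, Phys. Rev. E **47**, 1650 (1993).

[3] F. von Oppen, Phys. Rev. Lett. **73**, 798 (1994); Phys. Rev. E **51**, 2647 (1995).

[4] Y. V. Fyodorov and H.-J. Sommers, Phys. Rev. E **51**, R2719 (1995); Z. Phys. B **99**, 123 (1995).

[5] D. Braun, E. Hofstetter, G. Montambaux and A. MacKinnon, cond-mat/9611059.

[6] I. V. Yurkevich and V. E. Kravtsov, cond-mat/9609106.

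[7] V. E. Kravtsov and A. D. Mirlin, JETP Lett. **60**, 656 (1994).

[8] C. Basu, C. M. Canali, V. E. Kravtsov and I. V. Yurkevich, cond-mat/9712147.

[9] E. Doron and U. Smilansky, Nonlinearity **5**, 1055 (1992).

[10] P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[11] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (AMS, 1963).

[12] B. Collins, A. Guionnet and E. Maurel-Segala, Adv. Math. **222**, 172 (2009).

[13] E. S. Meckes and M. W. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).

[14] J. A. Mingo, P. Śniady and R. Speicher, Adv. Math. **209**, 212 (2007); for the real case, C. E. I. Redelmeier, Int. Math. Res. Not. **2014**, 3353.

[15] D. Voiculescu, Invent. Math. **104**, 201 (1991).
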